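# A Hybrid Method for the Split Feasibility and Fixed Point Problems with a Rate Governed by Singular Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a hybrid projection method for finding a solution of the split feasibility problem that is fixed by countably many nonexpansive mappings in real Hilbert spaces. If such solutions exist, the method converges strongly to the one nearest to the starting point. It needs neither the norm of the operator $A$ nor a bounded solution set. An iteration consists of six applications of $A$ or $A^*$ and a finite inner loop that uses neither. After $n$ iterations each residual is $O(s_m/m+2^{-m})$, where $m=\lfloor n/8\rfloor$ and $s_m$ is the $m$th singular value of $A$. Given the accuracy and a bound on the distance to the solution set, the number of applications of $A$ and $A^*$ is optimal up to an absolute constant among deterministic methods in infinite dimensions, for every prescribed decay of the singular values.**

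***Index Terms*—Split feasibility problem, Fixed point problems, Shrinking projection, Strong convergence, Singular values, Oracle complexity**

## I. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

Given nonexpansive mappings $S_1,S_2,\ldots$ of $C$ into itself, we put $\Omega=\Gamma\cap\bigcap_{i}Fix(S_i)$ and assume that $\Omega\neq\emptyset$. For a starting point $x_0\in H_1$ we write

$$q=P_\Omega x_0,\qquad R=\|x_0-q\|.$$

The SFP goes back to Censor and Elfving [1] in 1994. For $Q=\{b\}$ it is the constrained linear inverse problem [2]

$$x\in C,\qquad Ax=b, \tag{2}$$

in which $A$ is typically compact and costly to apply.

In 2002, Byrne [3] studied the CQ iteration

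$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big). \tag{3}$$

Ceng, Wong and Yao [4] obtained strong convergence to a solution fixed by one nonexpansive mapping, using a regularized form of Korpelevich's extragradient step [5].

In 2014, Deepho, Kumam and Kumam [6] combined that step with the shrinking projection method of Takahashi, Takeuchi and Kubota [7]:

$$\begin{cases} y_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}x_n),\\ z_n=\beta_nx_n+(1-\beta_n)W_nP_C(x_n-\lambda_n\nabla f_{\alpha_n}y_n),\\ C_{n+1}=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+2\alpha_n\lambda_nk(k+\|y_n\|)\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases} \tag{4}$$

Here $\nabla f_\alpha=A^*(I-P_Q)A+\alpha I$, and $W_n$ is the $W$-mapping of $S_1,\ldots,S_n$. Their Theorem 12 states that the three sequences converge strongly to $q$. It requires a bound $k\ge\sup_{p\in\Omega}\|p\|$ and step sizes below $1/\|A\|^2$, and it gives no rate.

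Later work includes other strongly convergent schemes for countable families [8] and self-adaptive step sizes [9]. Under linear error bounds in finite dimensions, the norm rate $O(n^{-1/2})$ is known for Haugazeau's method [10] and for Halpern's method [11]. Without fixed point constraints, the accelerated projected gradient method [12] gives

$$d(Ax_n,Q)=O(\|A\|R/n). \tag{5}$$

Nemirovsky [13] showed that this order is the best possible in terms of $\|A\|$ alone.

For linear equations without constraints, conjugate gradients do better when the singular values $s_m$ of $A$ decay: if $s_m=O(m^{-a})$, the residual is $O(n^{-1-a})$; see [14, Chapter 7]. That analysis uses polynomials in $A^*A$, so it does not apply to general $C$, $Q$ and $S_i$.

In 2025, Karmarkar, O'Carroll and Sidford [15] accelerated the solution of matrix games by learning a low-rank part of the matrix whenever a step fails. For Euclidean composite games on unit balls they use on the order of $(\|A\|_p/\varepsilon)^{p/(p+1)}$ matrix-vector products, where $\|A\|_p$ is a Schatten norm. This is the closest rate known to us. It concerns the duality gap in finite dimensions, without fixed point constraints or convergence to a selected solution.

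In this paper we keep the problem and the conclusion of [6], and replace (4) by a method that needs neither $k$ nor $\|A\|$. With no further assumption on the data, it satisfies

$$d(Az_n,Q)\le\max\Big\{\frac{8Rs_m}{m},\,2^{-m}\Big\},\qquad m=\lfloor n/8\rfloor, \tag{6}$$

for all large $n$, and each $\|z_n-S_iz_n\|$ obeys the same bound up to a constant. This recovers the order (5) for every bounded operator and improves it for every compact one. Since $s_m\le\|A\|_pm^{-1/p}$, it gives the Schatten rates for all $p$ at once. It also goes further. For $s_m=m^{-2}$, accuracy $\varepsilon$ costs $O(\varepsilon^{-1/3})$ applications of $A$ and $A^*$, whereas Schatten norms with $p\geq1$ give at best $O(\varepsilon^{-1/2})$. For geometric decay it costs $O(\log(1/\varepsilon))$.

We also prove a matching lower bound and, under a source condition, a rate in norm. The optimality statement counts only applications of $A$ and $A^*$; evaluations of $P_Q$ and $S_i$ occur in an inner loop and are more numerous. For problem (2) we give a second method with no inner loop.

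The idea of learning $A$ from failed steps is taken from [15]. Averaging the points of a projection sequence follows Lan's level methods [16], and the weights are those of residual smoothing [17]. The lower bound adapts the resisting oracle argument of [13].

## II. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$ and $d(x,D)$ for the distance to $D$, with $d(x,\emptyset)=\infty$. The following facts are standard.

**Proposition 1.** *Let $x=P_Dx_0$ and $y\in D$. Then:*

(i) $\langle x_0-x,y-x\rangle\le0$;

(ii) $\|y-x\|^2\le\|y-x_0\|^2-\|x-x_0\|^2$.

By (ii), the projections of $x_0$ onto a decreasing sequence of closed convex sets converge strongly whenever they are bounded.

**Definition 2.** The singular values (approximation numbers) of $A$ are

$$s_m=s_m(A)=\inf\{\|A-B\|:\operatorname{rank}B<m\},\qquad m\ge1.$$

Thus $\|A\|=s_1\ge s_2\ge\cdots$, and $s_m\to0$ exactly when $A$ is compact.

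**Lemma 3.** *Let $f_1,\ldots,f_m\in H_2$ be orthonormal, let $e_1,\ldots,e_m\in H_1$, and let $M=(\langle f_i,Ae_j\rangle)_{i,j}$.*

(i) *If the $e_j$ are orthonormal and $M$ is diagonal, then $\min_jM_{jj}\le s_m$.*

(ii) *In all cases, $|\det M|\le s_1\cdots s_m\|e_1\|\cdots\|e_m\|$.*

*Proof:* (i) An operator $B$ of rank less than $m$ vanishes at some unit vector $e=\sum c_je_j$. With $f=\sum c_jf_j$ we get $\|A-B\|\ge\langle f,Ae\rangle=\sum c_j^2M_{jj}$.

(ii) We may assume that the $e_j$ are linearly independent. Choose an orthonormal basis of their span. Then $M=M_1M_2$, where $M_1$ is a compression of $A$ and the columns of $M_2$ are the coordinates of the $e_j$. The $j$th singular value of $M_1$ is at most $s_j$, and Hadamard's inequality bounds $|\det M_2|$. ■

**Lemma 4.** [18] *Let $X$ be convex and let $\phi_1,\ldots,\phi_J$, $J\geq1$, be real affine functions. If no point of $X$ makes all of them negative, then some convex combination of them is nonnegative on $X$.*

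**Lemma 5.** *Let $S:C\to C$ be nonexpansive, let $z=\sum\lambda_ky_k$ be a finite convex combination of points of $C$, and put $e_k=\|y_k-Sy_k\|$. Then*

$$\|z-Sz\|^2\le\sum\lambda_ke_k(2\|z-y_k\|+e_k).$$

*Proof:* Insert $\|Sz-y_k\|\le\|z-y_k\|+e_k$ into the identity $\|Sz-z\|^2=\sum\lambda_k(\|Sz-y_k\|^2-\|z-y_k\|^2)$. ■

**Lemma 6.** *Let $\tau>0$ and let $t_k,\ldots,t_n$ be positive, with $t_{j+1}\in\{2t_j,t_j/2\}$. Let $N_+$ count the doublings with $t_j\ge\tau$, and let $N_-$ count the halvings with $t_j<2\tau$. Then*

$$n-k\le2N_++2N_-+|\log_2(t_k/\tau)|+1.$$

*Proof:* Choose $\tau'\in[\tau,2\tau)$ of the form $2^lt_k$ with $l\in\mathbb Z$. The nonnegative integer $|\log_2(t_j/\tau')|$ rises by one at the $N_++N_-$ counted steps and falls by one at all other steps. Its initial value is at most $|\log_2(t_k/\tau)|+1$. ■

## III. Main results

Like an extragradient method, the algorithm makes a prediction and then a correction. The prediction runs a shrinking projection method on a finite-rank model $B_n$ of $A$. The correction adds one half-space computed with the true operator.

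**Algorithm 7.** Choose $t_1>0$ and positive search radii $\Lambda_n$, for example $\Lambda_n=n$. Throughout, write $r_n=(I-P_Q)Az_n$. Start with

$$C_1=C,\quad x_1=z_1=P_Cx_0,\quad\omega_1=0,\quad U_1=\operatorname{span}\{x_1\},\quad V_1=\operatorname{span}\{r_1\}.$$

At iteration $n$, put

$$E_n=(I-P_{V_n})A(I-P_{U_n}),\quad B_n=A-E_n,\quad\theta_n=\frac1{1+\omega_nt_n^2},\quad\eta_n=\frac{t_n^2}{n(n+1)}. \tag{7}$$

For $y\in C$, define three vectors and an affine function by

$$\begin{aligned}w_y&=(1-\theta_n)Az_n+\theta_nB_ny, & g_y&=w_y-P_Qw_y,\\ h_y&=g_y-(1-\theta_n)r_n, & \psi_y(z)&=\langle g_y,B_nz-P_Qw_y\rangle.\end{aligned} \tag{8}$$

*Prediction.* Begin with $D=C_n$ and $Y=\emptyset$.

(P1) Let $D'=\{z\in D:\psi_y(z)\le\frac12\psi_y(y)\text{ for all }y\in Y\}$. If $d(x_0,D')\ge\Lambda_n$, stop the loop with no candidate and put $L=\Lambda_n$. Otherwise compute the trial point $\hat y=P_{D'}x_0$.

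(P2) If $\|\hat y-S_i\hat y\|>\eta_n$ for some $i\le1/\eta_n$, take such an $i$, replace $D$ by $\{z\in D:\|S_i\hat y-z\|\le\|\hat y-z\|\}$, and return to (P1).

(P3) If

$$\|g_{\hat y}\|^2+\tfrac12\|h_{\hat y}\|^2\le(1-\theta_n)^2\|r_n\|^2+\tfrac12\theta_n^2t_n^2, \tag{9}$$

stop the loop with candidate $\hat y$ and put $L=\|\hat y-x_0\|$. Otherwise add $\hat y$ to $Y$ and return to (P1).

*Correction.* The convex set $X=\{z\in D:\|z-x_0\|<L\}$ does not meet $D'$. If $Y\ne\emptyset$, use Lemma 4 to choose weights $\mu_y\ge0$ of sum one such that

$$\sum_{y\in Y}\mu_y\psi_y(z)\ge\frac12\sum_{y\in Y}\mu_y\psi_y(y)\qquad\text{for all }z\in X. \tag{10}$$

Reading an empty sum as zero, set

$$C_{n+1}=\Big\{z\in D:\sum_{y\in Y}\mu_y\langle g_y,Az-P_Qw_y\rangle\le0\Big\},\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{11}$$

*Update.* If there is a candidate and $L\le\|x_{n+1}-x_0\|$, *retain* it by putting $y_n=\hat y$. Otherwise put $y_n=x_{n+1}$. Let $v_n=E_ny_n$. Call $n$ *successful* if a candidate was retained and $\|v_n\|\le t_n/4$. In that case put

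$$z_{n+1}=(1-\theta_n)z_n+\theta_ny_n,\qquad\omega_{n+1}=\omega_n+t_n^{-2},\qquad t_{n+1}=t_n/2.$$

Otherwise put $z_{n+1}=z_n$, $\omega_{n+1}=\omega_n$ and $t_{n+1}=2t_n$. Finally, let

$$U_{n+1}=U_n+\operatorname{span}\{x_{n+1},y_n,A^*v_n\},\qquad V_{n+1}=V_n+\operatorname{span}\{v_n,r_{n+1}\}. \tag{12}$$

**Remark 8.** Since $B_n=AP_{U_n}+P_{V_n}A(I-P_{U_n})$, the model is determined by the stored values of $A$ on $U_n$ and of $A^*$ on $V_n$. The vector $Az_{n+1}$ is obtained by linearity. Thus the start uses two applications of $A$ or $A^*$, and each iteration uses six: $A$ is applied to $x_{n+1}$, $y_n$ and $A^*v_n$, and $A^*$ to $\sum\mu_yg_y$, $v_n$ and $r_{n+1}$.

As in (4), the point $x_0$ is projected onto intersections of $C$ with finitely many half-spaces. One may also replace $C$ by $H_1$ and $S_i$ by $S_iP_C$, which leaves $\Omega$ unchanged, although the iterates may then leave $C$. These projections then become finite quadratic programs. The $\mu_y$ are their normalized Lagrange multipliers, or Farkas multipliers if $D'=\emptyset$. If these multipliers all vanish, then $X=\emptyset$ and any weights will do.

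**Theorem 9.** *Let $S_1,S_2,\ldots$ be nonexpansive mappings of $C$ into itself with $\Omega\ne\emptyset$. Suppose that $n_0=\#\{n:\Lambda_n\le R\}$ is finite, as it is when $\Lambda_n\to\infty$. Then Algorithm 7 is well defined, its iterates lie in $C$, and the following hold.*

(i) *The sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $q=P_\Omega x_0$.*

(ii) *Let $m\ge1$ be an integer and let $\varepsilon>0$ satisfy $\varepsilon\ge8Rs_m/m$. If*

$$n\ge6m+2n_0+\Big|\log_2\frac{2t_1}{\varepsilon\sqrt m}\Big|, \tag{13}$$

*then*

$$d(Az_n,Q)\le\varepsilon,\qquad\|z_n-S_iz_n\|\le\sqrt{8R(1+4Ri)}\;\varepsilon\quad\text{for all }i\ge1. \tag{14}$$

(iii) *For all large $n$, (14) holds with $\varepsilon=\max\{8Rs_m/m,\,2^{-m}\}$ and $m=\lfloor n/8\rfloor$.*

*Proof:*

**Step 1.** We show by induction that every iteration terminates, that $C_n$ is closed and convex, and that

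$$\Omega\subset C_n\subset C,\qquad z_n\in C,\qquad\omega_n\|r_n\|^2\le1. \tag{15}$$

This holds for $n=1$. Assume it for $n$, and write $\theta=\theta_n$ and $t=t_n$. By construction, $x_n\in U_n$ and $r_n\in V_n$.

Proposition 1(i) gives $\langle g_y,P_QAz_n-P_Qw_y\rangle\le0$. Hence

$$\begin{aligned}\theta\psi_y(y)&=\|g_y\|^2-(1-\theta)\langle g_y,Az_n-P_Qw_y\rangle\\&\ge\langle g_y,h_y\rangle=\tfrac12\big(\|g_y\|^2+\|h_y\|^2-(1-\theta)^2\|r_n\|^2\big).\end{aligned}$$

A point $y\in Y$ violates (9), so $\theta\psi_y(y)>\frac14(\|h_y\|^2+\theta^2t^2)$. Consequently

$$\psi_y(y)>\tfrac12t\|h_y\|\quad\text{and}\quad\psi_y(y)>\tfrac14\theta t^2\qquad(y\in Y). \tag{16}$$

Since $1-\theta=\theta\omega_nt^2$, (15) gives $(1-\theta)\|r_n\|\le\sqrt\theta\,t$. Together with (16), this yields

$$\|g_y\|\le\|h_y\|+\sqrt\theta\,t\le\frac{6\psi_y(y)}{\sqrt\theta\,t}\qquad(y\in Y).$$

Let $y$ and $y'$ be consecutive trial points. If $y$ was removed in (P2), then $\|y'-y\|\ge\eta_n/2$. If it was removed in (P3), then $\|g_y\|\|B_n\|\|y'-y\|\ge\psi_y(y)/2$. As $\|B_n\|\le2\|A\|$, we get $\|y'-y\|\ge\sqrt\theta\,t/(24\|A\|)$ in this case.

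The sets $D'$ decrease, so by Proposition 1(ii) the squares of these distances sum to at most $\Lambda_n^2$. The number of trial points is therefore at most

$$1+\Lambda_n^2\max\{4\eta_n^{-2},\,576\|A\|^2(\omega_n+t_n^{-2})\}. \tag{17}$$

The half-spaces in (P2) contain $\Omega$ by nonexpansiveness. For $p\in\Omega$ we have $Ap\in Q$, so $\langle g_y,Ap-P_Qw_y\rangle\le0$. Thus the closed convex set $C_{n+1}$ contains $\Omega$. It follows that $x_{n+1}$, $y_n$ and $z_{n+1}$ are defined and lie in $C$.

The last inequality in (15) needs to be checked only after a successful iteration. Put $y=y_n$. Then $Az_{n+1}=w_y+\theta v_n$ and $v_n\perp r_n$. By (9) and $\|v_n\|\le t/4$,

$$\begin{aligned}\|r_{n+1}\|^2&\le\|g_y+\theta v_n\|^2=\|g_y\|^2+2\theta\langle h_y,v_n\rangle+\theta^2\|v_n\|^2\\&\le\|g_y\|^2+\tfrac12\|h_y\|^2+3\theta^2\|v_n\|^2\\&\le(1-\theta)^2\|r_n\|^2+\theta^2t^2.\end{aligned}$$

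Now $1-\theta=\omega_n/\omega_{n+1}$ and $\theta=t^{-2}/\omega_{n+1}$. Hence

$$\omega_{n+1}^2\|r_{n+1}\|^2\le\omega_n^2\|r_n\|^2+t^{-2}\le\omega_{n+1},$$

which completes the induction.

**Step 2.** We show that the steps are square summable, and that an unsuccessful iteration with $\Lambda_n>R$ has a large model error.

The numbers $\|x_n-x_0\|$ are nondecreasing and at most $R$. Define $\delta_n,\Delta_n\ge0$ and $u_n$ by

$$\delta_n^2=\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad\Delta_n^2=R^2-\|x_n-x_0\|^2,\qquad u_n=(I-P_{U_n})y_n.$$

In every case $y_n\in C_n$ and $\|y_n-x_0\|\le\|x_{n+1}-x_0\|$. Since $x_n\in U_n$, Proposition 1(ii) gives

$$\|u_n\|\le\|y_n-x_n\|\le\delta_n,\qquad\sum_{j\ge n}\delta_j^2\le\Delta_n^2,\qquad\|x_n-q\|\le\Delta_n. \tag{18}$$

We claim that

$$\|v_n\|>t_n/4\quad\text{if $n$ is unsuccessful and }\Lambda_n>R. \tag{19}$$

If a candidate was retained, this holds by definition. Otherwise $\|x_{n+1}-x_0\|<L$, either because the candidate was rejected or because $L=\Lambda_n>R$. So $x_{n+1}\in X$, and in particular $Y\ne\emptyset$.

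Subtract the inequality in (11) from (10), both taken at $z=x_{n+1}=y_n$. Using $v_n\perp r_n$ and (16), we obtain

$$-\sum\mu_y\langle h_y,v_n\rangle=-\sum\mu_y\langle g_y,v_n\rangle\ge\frac12\sum\mu_y\psi_y(y)>\frac{t_n}4\sum\mu_y\|h_y\|.$$

The Cauchy–Schwarz inequality now gives (19).

**Step 3.** We show that, for each $m$, at most $m-1$ indices $j$ satisfy $\|v_j\|>s_m\|u_j\|$.

We have $v_j=(I-P_{V_j})Au_j$, so $\langle v_j,Au_j\rangle=\|v_j\|^2$. Let $j<l$. By (12), the space $U_l$ contains $u_j$ and $A^*v_j$, and the space $V_l$ contains $v_j$ and $Au_j=v_j+P_{V_j}Au_j$. Since $u_l\perp U_l$ and $v_l\perp V_l$,

$$\langle u_j,u_l\rangle=\langle v_j,v_l\rangle=\langle v_j,Au_l\rangle=\langle v_l,Au_j\rangle=0.$$

If $\|v_j\|>s_m\|u_j\|$, then $v_j\ne0$ and hence $u_j\ne0$. Given $m$ such indices, the normalized vectors would satisfy the hypotheses of Lemma 3(i), with all diagonal entries $\|v_j\|/\|u_j\|$ greater than $s_m$. This is impossible.

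**Step 4.** Let $k,m\ge1$, and let $\varepsilon>0$ satisfy $\varepsilon\ge8\Delta_ks_m/m$. We show that

$$\omega_n\ge\varepsilon^{-2}\quad\text{whenever}\quad n\ge k-1+6m+2n_0+\Big|\log_2\frac{2t_k}{\varepsilon\sqrt m}\Big|. \tag{20}$$

Put $\tau=\varepsilon\sqrt m/2$, and consider the unsuccessful indices $j\ge k$ with $t_j\ge\tau$. Discard those with $\Lambda_j\le R$ and those described in Step 3, at most $n_0+m-1$ in all. By (18) and (19), each remaining index satisfies

$$\tau/4<\|v_j\|\le s_m\delta_j.$$

By (18), there are at most $16s_m^2\Delta_k^2/\tau^2\le m$ of them.

Thus $N_+\le n_0+2m-1$ in Lemma 6. For $n$ as in (20), that lemma gives $N_-\ge m$. Each of these $N_-$ successful iterations increases $\omega$ by more than $1/(4\tau^2)$. Hence $\omega_n\ge m/(4\tau^2)=\varepsilon^{-2}$.

Since $s_m/m\to0$, we can apply (20) to every $\varepsilon>0$. Therefore $\omega_n\to\infty$.

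**Step 5.** We prove (i)–(iii).

The update rule gives

$$\omega_nz_n=\sum_{k<n,\ k\text{ successful}}t_k^{-2}y_k. \tag{21}$$

All the points $y_k$, $z_n$ and $q$ are within distance $R$ of $x_0$. Hence $\|z_n-y_k\|\le2R$ and $\|y_k-S_iy_k\|\le2\|y_k-q\|\le4R$.

Let $k$ be successful. If $i\le1/\eta_k$, then $\|y_k-S_iy_k\|\le\eta_k$ by (P2). If $i>1/\eta_k$, then $4R\le4Ri\eta_k$. So $\|y_k-S_iy_k\|\le(1+4Ri)\eta_k$ for every $i$. Since $\sum_kt_k^{-2}\eta_k=1$, Lemma 5 and (15) give, when $\omega_n>0$,

$$d(Az_n,Q)^2\le\frac1{\omega_n},\qquad\|z_n-S_iz_n\|^2\le\frac{8R(1+4Ri)}{\omega_n}. \tag{22}$$

Now (ii) follows from (20) with $k=1$, because $\Delta_1\le R$. For the choice in (iii), the right side of (13) is at most $7m+O(\log m)$, which is at most $n$ for large $n$.

Finally, $\{x_n\}$ converges strongly to some $\bar x\in C$ with $\|\bar x-x_0\|\le R$. By (18), $y_n\to\bar x$. By (21) and $\omega_n\to\infty$, also $z_n\to\bar x$. Passing to the limit in (22) shows that $\bar x\in\Omega$, and so $\bar x=q$. ■

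By (22), the test $\omega_n\ge\varepsilon^{-2}$ is a computable stopping rule. Until it is met, $t_n\ge\min\{t_1,\varepsilon/2\}$. For fixed data and $\Lambda_n=n$, (13) and (17) therefore bound the total number of evaluations of $P_Q$ and the $S_i$ by a polynomial in $1/\varepsilon$.

A rate in norm follows from one further condition: there are $K\ge0$ and $l\ge1$ such that

$$R^2-\|x-x_0\|^2\le K\Big(d(Ax,Q)+\max_{i\le l}\|x-S_ix\|\Big)\quad\text{for }x\in C,\ \|x-x_0\|\le R. \tag{23}$$

The left side is at most $2R\,d(x,\Omega)$, so a linear error bound on this set implies (23). So does the usual source condition, which asks that $q=P_C(x_0-A^*\xi)$ for some $\xi$ in the normal cone to $Q$ at $Aq$. Indeed, for $x\in C$ it gives

$$R^2-\|x-x_0\|^2\le2\langle x_0-q,x-q\rangle\le2\langle\xi,Ax-Aq\rangle\le2\|\xi\|\,d(Ax,Q).$$

**Corollary 10.** *In Theorem 9, suppose that $s_m=O(m^{-a})$ with $a\ge0$. Then $d(Az_n,Q)$ and each $\|z_n-S_iz_n\|$ are $o(n^{-1-a})$. If (23) also holds, they are $O(n^{-2-2a})$, and*

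$$\|x_n-q\|=O(n^{-1-a}).$$

*Proof:* Put $\gamma=2+2a$ and, for large $n$, $\rho_n=\omega_n^{-1/2}$. Apply (20) with $m=k$ and $\varepsilon=\max\{8\Delta_ks_k/k,\,k^{-\gamma}\}$. Since $|\log_2(t_k/t_1)|\le k$, the threshold in (20) is at most $8k+O(\log k)$. Hence

$$\rho_{9k}\le\max\{8\Delta_ks_k/k,\,k^{-\gamma}\}\quad\text{for large }k.$$

As $\Delta_k\to0$ and $\rho_n$ is nonincreasing, $\rho_n=o(n^{-1-a})$. The first assertion follows from (22).

By (21), $\|z_k-x_0\|\le\|x_k-x_0\|$. Thus (23) at $x=z_k$ and (22) give $\Delta_k^2=O(\rho_k)$. For some constant $c$, the numbers $b_k=k^\gamma\rho_k$ therefore satisfy $b_{9k}\le c\max\{\sqrt{b_k},1\}$ for large $k$. They are bounded along $k,9k,81k,\ldots$, and monotonicity gives $\rho_n=O(n^{-\gamma})$. Now use (22) and $\|x_n-q\|\le\Delta_n$. ■

We turn to optimality. A *deterministic method* may know all the data except $A$. It learns about $A$ by applying $A$ or $A^*$ to adaptively chosen vectors, and then returns a point of $H_1$.

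**Theorem 11.** *Let $H_1$ and $H_2$ be infinite-dimensional, let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ with $\sigma_1>0$, and let $R_0,\varepsilon>0$. Consider all problems with $\Omega\neq\emptyset$, $R\le R_0$ and $s_m(A)\le\sigma_m$ for every $m$. Put*

$$N=\min\{m\ge1:R_0\sigma_m\le\varepsilon m\}.$$

(i) *Algorithm 7 with $t_1=\varepsilon$ and $\Lambda_n=2R_0$ attains (14) after at most $300N$ applications of $A$ and $A^*$.*

(ii) *A deterministic method that returns $x$ with $d(Ax,Q)\le\varepsilon$ on all these problems uses at least $N-3$ applications on one of them.*

*Proof:* (i) Take $m=8N$ in Theorem 9(ii). Then $8Rs_m/m\le\varepsilon$ and $n_0=0$, and the logarithmic term in (13) equals $\frac12\log_2(2N)\le N$. Thus $n=49N$ suffices, and Remark 8 gives the count.

(ii) We may assume that $N\ge4$. Put $m=\lfloor(N-1)/2\rfloor$ and $c=\sigma_m/2$. The minimality of $N$ gives

$$cR_0/m\ge R_0\sigma_{N-1}/(N-1)>\varepsilon.$$

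For orthonormal systems $e_1,\ldots,e_m\in H_1$ and $f_1,\ldots,f_m\in H_2$, and with $f_{m+1}=0$, define

$$Ax=c\sum_{j=1}^m\langle x,e_j\rangle(f_j-f_{j+1}),\qquad b=\frac{cR_0}{\sqrt m}f_1.$$

Take $x_0=0$, $C=H_1$, $Q=\{b\}$ and $S_i=I$. The operator has rank $m$ and norm at most $\sigma_m$, and $q=R_0m^{-1/2}\sum e_j$. So the problem belongs to the class. If $x\perp e_m$, then $\langle Ax-b,\sum f_j\rangle=-cR_0/\sqrt m$, and hence $\|Ax-b\|\ge cR_0/m>\varepsilon$.

List $f_1,e_1,\ldots,f_m,e_m$ as $\varphi_1,\ldots,\varphi_{2m}$ in $H_1\oplus H_2$. The operator $(x,v)\mapsto(A^*v,Ax)$ sends each $\varphi_l$ to a fixed combination of its neighbors in the list, and it vanishes on the orthogonal complement of the list.

Fix $\varphi_1$, which determines $b$. When the $l$th query arrives, choose the unit vector $\varphi_{l+1}$ in the appropriate summand, orthogonal to $\varphi_1,\ldots,\varphi_l$ and to all queries so far. All later vectors will also be orthogonal to this query, so its answer is determined by $\varphi_1,\ldots,\varphi_{l+1}$.

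If the method stops after at most $2m-2$ queries, choose the remaining vectors orthogonal to its output as well. They include $e_m$, so the method fails. It therefore needs at least $2m-1\ge N-3$ queries. ■

The same example applies to the norm rate. Take $\sigma_j=j^{-a}$, any $m$, and $R_0=c/m$. The source condition then holds with $\xi=-m^{-3/2}\sum_j(m+1-j)f_j$, and $\|\xi\|\le1$. After $m-1$ queries the output can be made orthogonal to at least half of the $e_j$, so its distance from $q$ is at least $m^{-1-a}/(2\sqrt2)$. Hence the exponent $1+a$ in Corollary 10 cannot be raised uniformly over such problems.

For $Q=\{b\}$, a singular value rate for the equation residual needs no inner loop. Each step of the next method uses $A$, $A^*$, one mapping $S_i$ and one projection. When $C=H_1$ and $S_i=I$, it is Craig's method [19].

**Theorem 12.** *Let $Q=\{b\}$ and $\Omega\ne\emptyset$, and let $i(n)$ take each positive integer value infinitely often. Starting from $C_1=C$, define*

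$$\begin{cases}x_n=P_{C_n}x_0,\qquad p_n=Ax_n-b,\\ C_{n+1}=\{z\in C_n:\langle p_n,Az-b\rangle=0,\ \|S_{i(n)}x_n-z\|\le\|x_n-z\|\}.\end{cases} \tag{24}$$

*Let $z_n$ be the average of the $x_k$, $n\le k<2n$, with weights proportional to $\|p_k\|^{-2}$. If one of these $p_k$ is zero, let $z_n$ be the corresponding $x_k$. Then $x_n\to q$ and $z_n\to q$ strongly, and*

$$\|Az_n-b\|\le\frac Rn\,(s_1\cdots s_n)^{1/n}\qquad(n\ge1).$$

*Proof:* The sets $C_n$ are closed, convex and decreasing, and they contain $\Omega$. So $x_n\to\bar x\in C$ with $\|\bar x-x_0\|\le R$. By (24), the $p_n$ are mutually orthogonal. They converge to $A\bar x-b$, which must therefore be zero. Also $\|x_n-S_{i(n)}x_n\|\le2\|x_n-x_{n+1}\|\to0$, so every $S_i$ fixes $\bar x$. Hence $\bar x=q$, and then $z_n\to q$.

For the estimate, we may assume that $p_k\ne0$ for $n\le k<2n$. Since $A(x_k-x_{k+1})=p_k-p_{k+1}$, the matrix

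$$\big(\langle p_j/\|p_j\|,\,A(x_k-x_{k+1})\rangle\big)_{n\le j,k<2n}$$

is triangular with diagonal entries $\|p_k\|$. Moreover, $\sum_k\|x_k-x_{k+1}\|^2\le R^2$. Lemma 3(ii) and the arithmetic-geometric mean inequality give

$$\prod_{k=n}^{2n-1}\|p_k\|\le s_1\cdots s_n\,(R/\sqrt n)^n.$$

By orthogonality and the same mean inequality,

$$\|Az_n-b\|=\Big(\sum_{k=n}^{2n-1}\|p_k\|^{-2}\Big)^{-1/2}\le\frac1{\sqrt n}\Big(\prod_{k=n}^{2n-1}\|p_k\|\Big)^{1/n}.$$

Combining the last two estimates proves the bound. ■
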